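\documentclass[]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\begin{document}

\begin{center}
{\large\bf The sharp sample size for well conditioned least squares with tensor product Jacobi polynomials, in every degree and dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}--- We study the random Gram matrix of the least squares regression estimator built on tensor products of Jacobi polynomials of degree at most $N$ in $d$ variables. The parameters are $(\alpha,\alpha)$ with $\alpha\ge-\frac12$, and the $n$ sampling points follow the associated Beta distribution. This matrix is known to be well conditioned when $n\gtrsim M^d\,d\log(N+1)$, where $M$ is the maximum of the univariate Christoffel--Darboux kernel $K$ on the diagonal. We show that the necessary and sufficient sample size is
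$$\rho^d\,d^{-\frac1{2(p-1)}}\max\Big(1,\frac{p}{d\log(ed)}\Big),$$
up to constants that depend on neither $N$ nor $d$. Here $\rho$ is the minimum over $q>1$ of $(\E K^q)^{1/(q-1)}$ and $p$ is the minimizer. One always has $\rho<M$, so the known condition is too strong by a factor exponential in $d$. We also remove the factor $(N+1)^d$ from the probability bound of BenSaber, Dabo-Niang and Karoui, without changing its exponent. Finally, we prove that as $d\to\infty$, the condition number at the threshold follows a shifted Fr\'echet law with explicit parameters.

\section{Introduction}

Let $d,N\ge1$ be integers, let $\alpha\ge-\frac12$, and let $\mu$ be the Beta distribution on $[0,1]$ with parameters $(\alpha+1,\alpha+1)$. We consider the regression model
\begin{equation}\label{model}
Y_i=f(\mathbf X_i)+\zeta_i,\qquad 1\le i\le n,
\end{equation}
where the $\mathbf X_i$ are i.i.d.\ with law $\mu^{\otimes d}$, and the $\zeta_i$ are i.i.d., centered, of finite variance and independent of the $\mathbf X_i$. Let $\varphi_0=1,\varphi_1,\dots$ be the Jacobi polynomials that are orthonormal in $L^2(\mu)$. We use the notation $D=(N+1)^d$ and
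$$v=(\varphi_0,\dots,\varphi_N)^T,\qquad V(\pmb x)=v(x_1)\otimes\cdots\otimes v(x_d)\in\mathbb R^D,\qquad V_i=V(\mathbf X_i),$$
$$K(x)=|v(x)|^2,\qquad K_d(\pmb x)=|V(\pmb x)|^2=\prod_{j=1}^dK(x_j),\qquad M=\max_{[0,1]}K .$$
The least squares estimator of $f$ over the polynomials of degree at most $N$ in each variable is
\begin{equation}\label{G}
\widehat f_N(\pmb x)=V(\pmb x)^TG^{-1}\,\frac1n\sum_{i=1}^nY_iV_i,\qquad G=\frac1n\sum_{i=1}^nV_iV_i^T .
\end{equation}
Note that $\E G=I_D$. The stability of \eqref{G} is measured by the condition number $\kappa_2(G)=\lambda_{\max}(G)/\lambda_{\min}(G)$, which is taken to be infinite if $G$ is singular.

BenSaber, Dabo-Niang and Karoui \cite[Theorem 1]{BDK} proved that for $0<\delta<1$,
\begin{equation}\label{old}
\PP\Big(\kappa_2(G)\le\frac{1+\delta}{1-\delta}\Big)\ge1-2(N+1)^d\exp\Big(-\frac{\delta^2n}{3M^d}\Big).
\end{equation}
In their statement, $M$ is replaced by an upper bound of the form $B_\alpha(N+1)^{2\alpha+2}$. Thus $G$ is well conditioned when
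\begin{equation}\label{oldn}
n\gtrsim M^d\,d\log(N+1).
\end{equation}
Conditions of this kind come from the matrix Chernoff inequality and go back to Cohen, Davenport and Leviatan \cite{CDL}. They have been worked out for other multivariate polynomial spaces in \cite{CCMNT,JK}, and they remain the standard guarantee; see the survey \cite{Adcock}.

Much less is known about necessity. For $d=1$ and $\alpha>-\frac12$, Xu and Zhang \cite{XZ} showed that the exponent in the rate $N^{2\alpha+2}$ cannot be lowered, even if one only asks that $\lambda_{\min}(G)$ stay away from zero. Their result does not decide whether the logarithm is needed. Adcock and Brugiapaglia \cite{AB} observed that in high dimension, Monte Carlo sampling behaves better than the standard theory suggests. They explained this for holomorphic functions through a suitable choice of the polynomial space. The general theory of sample covariance matrices does not directly give the threshold either. The logarithm free bound of Tikhomirov \cite{Tikhomirov} involves a norm equivalence constant, which here grows exponentially with $d$. Bounds in terms of the effective rank of $\E G$, as in \cite{JMSW}, keep the factor $\log D$.

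In this work, we determine the threshold for all $N$ and $d$ at once. Let
\begin{equation}\label{rho}
\rho=\min_{q>1}\Big(\int_0^1K^q\,d\mu\Big)^{1/(q-1)},
\end{equation}
and let $p$ be the minimizer, which exists and is unique. Both numbers depend only on $N$ and $\alpha$, and $N+1<\rho<M$. For $\alpha>-\frac12$, the exponent $p$ is bounded and $\rho/M$ is bounded away from $1$, uniformly in $N$. For $\alpha=-\frac12$, the exponent $p$ is of order $\log(N+1)$.

Our first result, Theorem \ref{T1}, is that the factor $2(N+1)^d$ in \eqref{old} can be replaced by $e^{Cp}$. This factor never depends on $d$, and for $\alpha>-\frac12$ it is bounded in $N$ as well.

Our main result, Theorem \ref{T2}, is that $G$ is well conditioned with high probability if and only if $n$ is at least of the order of
\begin{equation}\label{nc}
n_c=\rho^d\,d^{-\frac1{2(p-1)}}\max\Big(1,\frac p{d\log(ed)}\Big).
\end{equation}
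The constants in both directions are independent of $N$ and $d$. So the base $M$ in \eqref{oldn} is never the correct one. For $\alpha>-\frac12$, the gain over \eqref{oldn} is at least of order $e^{cd}\log(N+1)$, with $c=c(\alpha)>0$.

Our third result, Theorem \ref{T3}, gives the exact constant in high dimension. Define a probability measure $Q$ on $[0,1]$ and a variance by
\begin{equation}\label{Q}
dQ=\rho^{1-p}K^p\,d\mu,\qquad \sigma^2=\mathrm{Var}_Q(\log K).
\end{equation}
Then for each $x>0$, as $d\to\infty$,
$$\PP\big(\kappa_2(G)\le1+x\big)=\exp\Big(-\frac{(\rho^d/n)^{p-1}}{p\,\sigma\sqrt{2\pi d}\;x^p}\Big)+o(1).$$
This holds uniformly in $n$, and also uniformly in $N$ if $\alpha>-\frac12$.

The reason behind these results is that $K_d$ is a product of $d$ independent factors. A sample of size $n_c$ does not come near the maximum $M^d$ when $d$ is large, and at the heights that it does reach, $K_d$ has a power tail of index $p$. We compute this tail by the change of measure of Cram\'er and of Bahadur and Ranga Rao \cite{BR}. The ordinary sampling points are handled by the noncommutative Rosenthal inequality \cite{JX,MJCFT}. The idea that a few large summands produce a Fr\'echet law for the top eigenvalue is familiar from matrices with heavy tailed entries \cite{ABP}. The last factor in \eqref{nc} has a different origin. It matters only for $\alpha=-\frac12$, and it comes from clusters of sampling points, as in the maximum load problem for balls in bins \cite{RS}.

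Section 2 collects the facts on Jacobi polynomials and the probabilistic inequalities that we use. The three theorems are proved in Section 3. Section 4 contains two explicit examples, and Section 5 some concluding remarks.

\section{Mathematical preliminaries}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\alpha$ and may change from line to line. We write $A\asymp B$ for $cB\le A\le CB$. The operator norm is $\|\cdot\|$ and the Schatten norms are $\|\cdot\|_q$. We set
$$a=2\alpha+1,\qquad W=\log(M/K),\qquad c_0=\frac1{8(\alpha+1)}\le\frac14,\qquad J=[0,c_0N^{-2}].$$
Since $\varphi_k(1-x)=(-1)^k\varphi_k(x)$, both $K$ and $\mu$ are symmetric about $\frac12$. On $[0,\frac12]$ we use the variable $u=N\sqrt x$. We write $K=K_e+K_o$, where the two terms are the sums of $\varphi_k^2$ over even and over odd $k\le N$.

Recall from \cite{Szego} that $\varphi_k(0)^2\asymp(k+1)^a$, and that $R_k=\varphi_k/\varphi_k(0)$ satisfies
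\begin{equation}\label{ode}
x(1-x)R_k''+(\alpha+1)(1-2x)R_k'+k(k+a)R_k=0 .
\end{equation}
We also use the classical estimate of the Christoffel function \cite[Theorem 6.3.28]{Nevai},
\begin{equation}\label{chr}
K(x)\asymp N^{a+1}(1+u)^{-a},\qquad 0\le x\le\tfrac12 .
\end{equation}

\begin{lemma}\label{L1}
We have $1\le K\le K(0)=M\asymp N^{a+1}$, and $M\,d\mu\asymp u^a\,du$ on $[0,\frac12]$. Moreover:

(i) on $J$, we have $W'\asymp N^2$ and $\min(K_e,K_o)\ge cM$;

(ii) on $[0,\frac12]$, we have $W\ge c\min(1,u^2)$;

(iii) if $\alpha=-\frac12$, then $M=2N+1$ and $K\ge M/4$.
\end{lemma}

\begin{proof}
Let $1\le k\le N$. By \eqref{ode}, Sonin's function $S_k=R_k^2+\frac{x(1-x)}{k(k+a)}R_k'^2$ satisfies
$$S_k(0)=1,\qquad S_k'=-\frac{a(1-2x)}{k(k+a)}R_k'^2 .$$
Hence $|R_k|\le1$ on $[0,1]$, which gives the first assertions. Markov's inequality for polynomials gives $|R_k'|\le2k^2$ and $|R_k''|\le4k^4$, while \eqref{ode} gives $-R_k'(0)\ge k^2/(\alpha+1)$. Consequently,
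$$\tfrac12\le R_k\le1\quad\mbox{and}\quad \frac{k^2}{2(\alpha+1)}\le-R_k'\le2k^2\qquad\mbox{on } J.$$
Summing with the weights $\varphi_k(0)^2$, we get $-K'\asymp N^2M$ and $K_e,K_o\asymp M$ on $J$. This proves (i), and it shows that $W\asymp u^2$ on $J$.

If $a>0$, then $S_k'\le-ck^2$ on $J$. So $R_k^2\le S_k\le1-ck^2/N^2$ on $[0,\frac12]\setminus J$. Summing, we get $K\le(1-c)M$ there, which proves (ii).

If $a=0$, put $x=\sin^2(\theta/2)$. Then $R_k=\cos k\theta$, $M=2N+1$ and
$$K=N+1+\sum_{k=1}^N\cos2k\theta=\frac M2+\frac{\sin M\theta}{2\sin\theta}.$$
This decreases from $M$ to $M/2$ on $[0,\pi/M]$, and it lies in $[M/4,3M/4]$ on $[\pi/M,\pi/2]$. This proves (ii) and (iii).
\end{proof}

Besides the Berry--Esseen theorem, we need the following four inequalities.

\medskip\noindent
{\bf Matrix Rosenthal inequality} \cite[Corollary 7.4]{MJCFT}: If the $\mathbf Z_i$ are independent, centered and bounded symmetric random matrices and $q\ge3$ is real, then
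\begin{equation}\label{ros}
\Big(\E\Big\|\sum_i\mathbf Z_i\Big\|_{2q}^{2q}\Big)^{\frac1{2q}}\le\sqrt{2q}\,\Big(\tr\Big(\sum_i\E\mathbf Z_i^2\Big)^q\Big)^{\frac1{2q}}+2q\Big(\sum_i\E\|\mathbf Z_i\|_{2q}^{2q}\Big)^{\frac1{2q}}.
\end{equation}

\noindent
{\bf Matrix Laplace transform bound} \cite[Lemmas 3.4 and 5.8]{Tropp}: If $\mathbf S$ is a sum of independent random matrices with $0\preccurlyeq\mathbf Z_i\preccurlyeq I_D$, then
\begin{equation}\label{lap}
\E\tr e^{g\mathbf S}\le\tr\exp\big((e^g-1)\,\E\mathbf S\big),\qquad g>0.
\end{equation}

\noindent
{\bf Bousquet's inequality} \cite{Bousquet}: Let $U=\sup_h\sum_{i=1}^nh(\mathbf X_i)$, where $h$ runs over a countable class of functions with $|h|\le1$, $\E h(\mathbf X_1)=0$ and $n\E h(\mathbf X_1)^2\le y$. Then
\begin{equation}\label{bou}
\PP(U\ge\E U+t)\le\exp\Big(-\frac{t^2}{2y+4\E U+2t/3}\Big),\qquad t>0.
\end{equation}

\noindent
{\bf Mallows' inequality} \cite{Mallows}: If $(n_k)_k$ is a multinomial vector, then $\PP(n_k\le m_k\mbox{ for all }k)\le\prod_k\PP(n_k\le m_k)$.

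\section{Stability threshold and limit law of the condition number}

We first describe the parameters defined by \eqref{rho} and \eqref{Q}. For this purpose, we use the decreasing function
$$Z(q)=M\int e^{-qW}d\mu=M^{1-q}\int K^qd\mu .$$

\begin{lemma}\label{L2}
The minimum in \eqref{rho} is attained at a unique point $p$. We have $N+1<\rho<M$, $Z(p)<1$ and $\E_Q\log K=\log\rho$. Moreover:

(i) $p-1\asymp1$ if $\alpha>-\frac12$, and $p-1\asymp\log(N+1)$ if $\alpha=-\frac12$;

(ii) $\log(M/\rho)\asymp\log(2p)/p$;

(iii) $Q(J)\ge e^{-Cp}$, and the law of $W$ under $Q$ dominates $e^{-Cp}$ times the uniform distribution on an interval whose length depends only on $\alpha$;

(iv) $e^{-Cp}\le\sigma\le C$ and $\E_Q|W-\E_QW|^3\le C\sigma^2$.
\end{lemma}

\begin{proof}
The function $\Lambda(q)=\log\int K^qd\mu$ is strictly convex. The derivative of $\Lambda(q)/(q-1)$ has the sign of $(q-1)\Lambda'(q)-\Lambda(q)$, which is strictly increasing and equals $-\log(N+1)$ at $q=1$. As $q\to\infty$, the quotient $\Lambda(q)/(q-1)$ tends to $\log M$, and it does so from below because $Z(q)\to0$. Hence there is a unique minimizer $p$, with $\rho<M$, $Z(p)<1$ and $\E_Q\log K=\Lambda'(p)=\log\rho$. Jensen's inequality gives $\rho^{p-1}\ge(N+1)^p$.

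By Lemma \ref{L1}, we have $Z(q)\ge c\int_0^{\sqrt{c_0}}e^{-Cqu^2}u^adu\ge cq^{-\alpha-1}$ for $q\ge1$. Therefore, for every $q>1$,
\begin{equation}\label{gap}
\frac{-\log Z(q)}{q-1}\le\log\frac M\rho=\frac{-\log Z(p)}{p-1}\le C\,\frac{\log(2p)}{p-1}.
\end{equation}

Let $\alpha>-\frac12$. By \eqref{chr} and Lemma \ref{L1}(ii), $W\ge c\log(1+u^2)$. So $Z(q)\le C\int_0^\infty(1+u^2)^{-cq}u^adu$, which is at most $1/e$ for some $q>1$ depending only on $\alpha$. Then \eqref{gap} gives $\log(M/\rho)\ge c$ and $p\le C$. Next, by \eqref{chr},
$$Z\Big(1+\frac{1+\gamma}a\Big)\ge c\int_1^{N/\sqrt2}u^{-1-\gamma}du,\qquad 0<\gamma\le1,$$
with $c$ independent of $\gamma$. Fix $\gamma$ and $N_0$ so that this exceeds $1$ for $N\ge N_0$. For these $N$ we have $p>1+(1+\gamma)/a$. Since $Z(p)\ge c$, it follows that
$$dQ=Z(p)^{-1}Me^{-pW}d\mu\le C(1+u)^{-1-\gamma}du\qquad\mbox{on }[0,\tfrac12].$$
As $W\le C+a\log(1+u)$, we get $\E_QW^3\le C$. The finitely many $N<N_0$ only affect the constants. This proves (i) and (ii) in this case.

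Let $\alpha=-\frac12$. Lemma \ref{L1} gives $M4^{-q}\le Z(q)\le Cq^{-1/2}+Me^{-cq}$. The first inequality shows that $p>\log M/\log4$. The second shows that $Z(q_1)\le q_1^{-1/4}$ if $q_1$ is a large constant multiple of $\log M$. Then \eqref{gap} gives $\log(M/\rho)\ge\log(q_1)/(4q_1)$ and $p\le Cq_1$. Since $p>1$ for each $N$, (i) and (ii) follow. In this case $0\le W\le\log4$.

For any $\alpha$, we have $dQ\ge e^{-Cp}M\,d\mu$ on $J$. On the right half of $J$, we have $M\,d\mu\asymp N^2dx\asymp dW$, and $W$ runs through an interval of length at least $c$. This proves (iii), and hence $\sigma\ge e^{-Cp}$. The rest of (iv) follows from the boundedness of $W$ if $\alpha=-\frac12$, and from $\E_QW^3\le C$ and $\sigma\ge c$ otherwise.
\end{proof}

Next, we sort the sampling points by the size of
$$\xi_i=K_d(\mathbf X_i)/n .$$
For an interval $S\subset(0,\infty)$, we set
$$G_S=\frac1n\sum_{i=1}^nV_iV_i^T\one_{\{\xi_i\in S\}},\qquad m_S(r)=n\,\E\big[\xi_1^r\one_{\{\xi_1\in S\}}\big].$$

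\begin{lemma}\label{L3}
For $q\ge3$, we have
\begin{equation}\label{mom}
\E\|G_S-\E G_S\|\le\sqrt{2q}\;m_S(q+1)^{\frac1{2q}}+4q\;m_S(2q)^{\frac1{2q}}.
\end{equation}
Assume in addition that for some $\eta>0$,
\begin{equation}\label{weak}
n\,\PP(\xi_1\ge t)\le(\eta/t)^p\qquad\mbox{for all }t>0 .
\end{equation}
Then for $0<\tau\le1$,
\begin{equation}\label{trunc}
\E\|G_{(0,\tau]}-\E G_{(0,\tau]}\|\le C\Big(\frac\eta\tau\Big)^{1/6}\big(\sqrt{p\tau}+p\tau\big),\qquad \E\tr G_{(\tau,\infty)}\le C\tau\Big(\frac\eta\tau\Big)^p .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathbf Z_i$ be the centered summands of $G_S$. Before centering, these have rank at most one, so $\sum_i\E\|\mathbf Z_i\|_{2q}^{2q}\le2^{2q}m_S(2q)$. Also,
$$\sum_i\E\mathbf Z_i^2\preccurlyeq T:=\E\big[\xi_1\one_{\{\xi_1\in S\}}V_1V_1^T\big].$$
Let $(\mathbf e_j)$ be an orthonormal basis of eigenvectors of $T$. Since $\E\langle\mathbf e_j,V_1\rangle^2=1$, Jensen's inequality gives
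$$\tr T^q\le\sum_j\E\big[\xi_1^q\one_{\{\xi_1\in S\}}\langle\mathbf e_j,V_1\rangle^2\big]=m_S(q+1).$$
So \eqref{mom} follows from \eqref{ros}. Integrating \eqref{weak}, we get $m_{(0,\tau]}(r)\le\frac r{r-p}(\eta/\tau)^p\tau^r$ for $r>p$, and $m_{(\tau,\infty)}(1)\le\frac p{p-1}(\eta/\tau)^p\tau$. The choice $q=3p$ now gives \eqref{trunc}.
\end{proof}

We can now remove the dimension from the prefactor in \eqref{old}.

\begin{theorem}\label{T1}
There is an absolute constant $C$ such that for all $\alpha\ge-\frac12$, all $N,d,n\ge1$ and all $0<\delta<1$,
\begin{equation}\label{new}
\PP\Big(\kappa_2(G)\le\frac{1+\delta}{1-\delta}\Big)\ge\PP\big(\|G-I_D\|\le\delta\big)\ge1-e^{Cp}\exp\Big(-\frac{\delta^2n}{3M^d}\Big).
\end{equation}
The factor $e^{Cp}$ is bounded by a constant depending only on $\alpha$ if $\alpha>-\frac12$, and by a fixed power of $N+1$ if $\alpha=-\frac12$.
\end{theorem}

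\begin{proof}
Let $y=n/M^d$ and $q=3p$. We may assume that $\delta^2y\ge10^6p$, since otherwise \eqref{new} is trivial with $C=10^6/3$. For $r\ge p$, we have $m_{(0,\infty)}(r)=y^{1-r}Z(r)^d\le y^{1-r}$. Since $y\ge q$, we also have $y^{1/(2q)}\le2\sqrt{y/q}$. Hence \eqref{mom} gives
$$\E\|G-I_D\|\le\sqrt{2q/y}+4q\,y^{-1+\frac1{2q}}\le10\sqrt{q/y}\le\delta/50 .$$
We apply \eqref{bou} to the functions $h=\pm M^{-d}(\langle\mathbf e,V\rangle^2-1)$, where $\mathbf e$ runs over a countable dense set of unit vectors. They satisfy $|h|\le1$ and $\E h^2\le M^{-d}$, and we have $U=y\|G-I_D\|$. With $t=0.98\,\delta y$, we get
$$\PP\big(\|G-I_D\|\ge\delta\big)\le\exp\Big(-\frac{0.96\,\delta^2y}{2+0.08+0.66}\Big)\le e^{-\delta^2y/3}.$$
The last assertion of the theorem follows from Lemma \ref{L2}(i).
\end{proof}

To go below $M^d$, we need the tail of $K_d$. We set
$$\Psi_d(t)=t\,\PP\big(K_d(\mathbf X_1)\ge t\big),\qquad \nu_d=\rho^d\big(1+\sigma\sqrt d\big)^{-1/(p-1)},$$
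with $K_0=1$. Note that $\nu_0=1$ and $\nu_{d+1}\le M\nu_d$. By Lemma \ref{L2}(i) and (iv),
\begin{equation}\label{nu}
n_c\asymp\nu_d\,\frac pw,\qquad\mbox{where}\quad \ell=d\log(ed),\quad w=\min(p,\ell)\ge1 .
\end{equation}

\begin{lemma}\label{L4}
(i) For all $t>0$, we have $\Psi_d(t)\le C(\nu_d/t)^{p-1}$.

(ii) Let $d\to\infty$, and let $N$ and $t$ vary with $d$ in such a way that $p$ and $|\log(t/\nu_d)|$ stay bounded. Then
$$\Psi_d(t)=(1+o(1))\,\frac{(\rho^d/t)^{p-1}}{p\,\sigma\sqrt{2\pi d}}.$$

(iii) For every $A>0$ there is $B=B(\alpha,A)$ such that $\Psi_d(t)\ge A$ whenever $B\le t\le\nu_d/B$.
\end{lemma}

\begin{proof}
We also write $Q$ for $Q^{\otimes d}$. Under $Q$, the variable $L=\log(K_d/\rho^d)$ is a sum of $d$ centered i.i.d.\ variables, and its standard deviation is $s=\sigma\sqrt d$. With $z=\log(t/\rho^d)$, the definition \eqref{Q} gives
\begin{equation}\label{tilt}
\Psi_d(t)=(\rho^d/t)^{p-1}\,\E_Q\big[e^{-p(L-z)}\one_{\{L\ge z\}}\big].
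\end{equation}
By the Berry--Esseen theorem and Lemma \ref{L2}(iv), the distribution function of $L/s$ differs from the standard normal one by at most $C_1/s$.

\smallskip
(i) It follows that $Q(x\le L\le x+1)\le C/(1+s)$ for every $x$. It suffices to sum over unit intervals in \eqref{tilt}.

\smallskip
(ii) We need a local limit theorem that is uniform in $N$. Let $\chi$ be the characteristic function of one summand of $L$. By Lemma \ref{L2}(iii), the law of this summand is a mixture in which a uniform distribution of fixed length has a fixed weight $b\in(0,1)$. Let $\psi$ be the characteristic function of this uniform distribution. In the expansion of the $d$-fold convolution, the terms with fewer than two uniform factors have total mass at most $(1+d)(1-b)^{d-1}$. The other terms form a measure whose Fourier transform $\chi_d$ satisfies
$$|\chi_d-\chi^d|\le(1+d)(1-b)^{d-1},\qquad|\chi_d|\le d^2|\psi|^2\big(1-b+b|\psi|\big)^{d-2}.$$
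Since $|\psi|^2$ is integrable, this measure has a continuous density $g_d$. By Lemma \ref{L2}(iv) and Taylor's formula, $\chi(\omega/s)^d\to e^{-\omega^2/2}$ for each $\omega$, and $|\chi(\omega)|\le e^{-\sigma^2\omega^2/4}$ on a fixed interval $|\omega|\le\omega_0$. The integral of $|\chi_d|$ outside this interval is exponentially small in $d$. By Fourier inversion and dominated convergence,
$$\sup_x\big|s\,g_d(x)-(2\pi)^{-1/2}e^{-x^2/(2s^2)}\big|\longrightarrow0 .$$
Since $z=O(\log d)=o(s)$, the expectation in \eqref{tilt} equals $(1+o(1))/(ps\sqrt{2\pi})$.

\smallskip
(iii) We first bound $\Psi_d$ from below at one point. Let $z_0=\log(\nu_d/\rho^d)$, so that $|z_0|\le s/(p-1)\le C_2s$. Let $\phi$ be the standard normal density, and choose $H_0$ with $H_0\,\phi(C_2+1)\ge2C_1$. If $s\ge H_0$, the Berry--Esseen bound gives $Q(|L-z_0|\le H_0)\ge2C_1/s$. If $s<H_0$, Chebyshev's inequality gives $Q(|L-z_0|\le H)\ge\frac34$, where $H=(2+C_2)H_0$. In both cases $Q(|L-z_0|\le H)\ge c/(1+s)$. So \eqref{tilt} gives
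$$\Psi_d(t_d)\ge e^{-Cp},\qquad\mbox{where }t_d=e^{-H}\nu_d\ \ (d\ge1),\quad t_0=1 .$$

Next, we extend this bound to smaller $t$. By independence and because $K\ge1$,
\begin{equation}\label{super}
\Psi_{k+l}(tt')\ge\Psi_k(t)\Psi_l(t'),\qquad\Psi_{k+l}(t)\ge\Psi_k(t).
\end{equation}
There is $c_1\in(0,1)$ such that for $0<t\le c_1M$,
\begin{equation}\label{one}
\Psi_1(t)\ge c\min\big(t,(M/t)^{1/a}\big)\ \mbox{ if }a>0,\qquad\Psi_1(t)=t\ \mbox{ if }a=0 .
\end{equation}
Indeed, if $a>0$, then \eqref{chr} gives $K\ge t$ on a set $\{u\le c(M/t)^{1/a}\}$, whose measure is at least $c\min(1,(M/t)^{1+1/a}/M)$. If $a=0$, we use Lemma \ref{L1}(iii). In particular, $\Psi_1\ge c$ on $[c_1,c_1M]$. Given $1\le t\le c_1t_d$, let $k$ be the largest index in $\{0,\dots,d-1\}$ with $c_1t_k\le t$. Then $t\le c_1t_{k+1}\le c_1Mt_k$, and $\Psi_d(t)\ge\Psi_k(t_k)\Psi_1(t/t_k)$. With $c_2=c_1e^{-H}$, we conclude that for all $d\ge0$,
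\begin{equation}\label{cheap}
\Psi_d(t)\ge e^{-C_3p},\qquad1\le t\le\max(1,c_2\nu_d).
\end{equation}
It remains to raise this lower bound to $A$. There are three cases.

Suppose that $a>0$ and $N$ is large. Since $p\le C$, \eqref{one} provides $b=b(\alpha,A)\ge1/c_1$ such that $\Psi_1\ge Ae^{C_3p}$ on $[b,M/b]$. We take $N$ so large that $M\ge b^2$. If $b\le t\le c_2\nu_d/b$, put $t'=\min(t,M/b)$. Then $1\le t/t'\le\max(1,c_2\nu_{d-1})$, and so $\Psi_d(t)\ge\Psi_1(t')\Psi_{d-1}(t/t')\ge A$.

Suppose that $a=0$ and $N$ is large. Since $p\le C\log M$, there is a fixed integer $j$ such that $(M/4)^je^{-C_3p}\ge A$ for all large $N$. We may assume that $M\ge4$. Let $A\le t\le c_24^{-j}\nu_d$. If $t\le(M/4)^d$, then $\Psi_d(t)=t\ge A$. Otherwise $d>j$, because $\nu_d\le M^d$, and $t'=t(4/M)^j$ lies in $[1,c_2\nu_{d-j}]$. Then $\Psi_d(t)\ge(M/4)^j\Psi_{d-j}(t')\ge A$.

Finitely many values of $N$ remain. Fix one of them, and choose $b\ge1$ with $b^{p-1}>AMp\sqrt{2\pi}$. By (ii), there is $k_0$ such that $\Psi_k(\nu_k/b)\ge AM$ for $k\ge k_0$. If $M^{k_0}<t\le\nu_d/b$, let $k$ be the least index with $t\le\nu_k/b$. Then $k_0<k\le d$ and $t>\nu_{k-1}/b\ge\nu_k/(Mb)$. Hence $\Psi_d(t)\ge\Psi_k(t)\ge\Psi_k(\nu_k/b)/M\ge A$.
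\end{proof}

The next theorem is the main result. It shows that \eqref{nc} is the exact order of the sample size needed for a bounded condition number.

\begin{theorem}\label{T2}
Let $\alpha\ge-\frac12$, $\kappa>1$ and $0<\varepsilon<1$. There are constants $c_*,C_*>0$, depending only on $\alpha,\kappa,\varepsilon$, such that for all $N,d,n\ge1$,
\begin{eqnarray}
n\ge C_*n_c&\Longrightarrow&\PP\big(\kappa_2(G)\le\kappa\big)\ge1-\varepsilon,\label{suff}\\
n\le c_*n_c&\Longrightarrow&\PP\big(\kappa_2(G)\le\kappa\big)\le\varepsilon.\label{nec}
\end{eqnarray}
In \eqref{suff}, the event can be replaced by the smaller event $\|G-I_D\|\le\frac{\kappa-1}{\kappa+1}$.
\end{theorem}

\begin{proof}
We use \eqref{nu} throughout.

\smallskip\noindent
{\it Step 1: sufficiency for bounded $w$.} Let $0<\eta_*<1$ and $\eta=\eta_*w/p$. Assume that $n\ge A\nu_dp/w$. By Lemma \ref{L4}(i),
$$n\,\PP(\xi_1\ge t)=\frac{\Psi_d(nt)}t\le Cp\,A^{1-p}\Big(\frac w{pt}\Big)^p .$$
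Since $(p-1)/p\ge c$, we can choose $A=A(\alpha,\eta_*)\ge1/\eta_*$ so that \eqref{weak} holds. Both parts of \eqref{trunc}, with $\tau=\eta$, then give
\begin{equation}\label{smallw}
\E\|G-I_D\|\le Cw\sqrt{\eta_*}.
\end{equation}
If $\alpha>-\frac12$, then $w\le p\le C$, and \eqref{suff} follows from Markov's inequality by taking $\eta_*$ small.

\smallskip\noindent
{\it Step 2: sufficiency for $\alpha=-\frac12$.} We keep the notation of Step 1. We claim that if $w$ exceeds an absolute constant $w_0\ge e$, then
\begin{equation}\label{largew}
\E\|G-I_D\|\le C\sqrt{\eta_*}+Ce^{-w/32}.
\end{equation}
Let $\tau=\eta/w^3$ and $\Gamma=\E G_{(\tau,\infty)}$. We have
\begin{equation}\label{split}
\|G-I_D\|\le\|G_{(0,\tau]}-\E G_{(0,\tau]}\|+\tr G_{(\eta,\infty)}+\|\Gamma\|+\|G_{(\tau,\eta]}\|.
\end{equation}
Since $p\tau=\eta_*/w^2$, the first two terms have expectation at most $C\sqrt{\eta_*}$, by \eqref{trunc}.

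We now bound $\|\Gamma\|$. Let $\lambda=\sqrt w$. For a unit vector $\mathbf e\in\mathbb R^{N+1}$, the function $\langle\mathbf e,v\rangle^2$ is at most $M$ and has integral $1$. So Lemma \ref{L1}(ii) gives
$$\int\langle\mathbf e,v\rangle^2e^{-\lambda W}d\mu\le e^{-c\lambda}+C\int_0^1e^{-c\lambda u^2}du\le C\lambda^{-1/2}.$$
As $n\tau\ge\nu_d/w^3$, we have $\one_{\{K_d>n\tau\}}\le(w^3K_d/\nu_d)^\lambda$, and therefore
$$\Gamma\preccurlyeq\Big(\frac{w^3M^d}{\nu_d}\Big)^\lambda\Big(\int e^{-\lambda W}vv^Td\mu\Big)^{\otimes d}.$$
By Lemma \ref{L2} and because $w=\min(p,\ell)$,
$$\lambda\log\frac{w^3M^d}{\nu_d}\le C\sqrt w\,\Big(d\,\frac{\log(2p)}p+\log(ed)\Big)\le Cd .$$
For $w_0$ large enough, we obtain
\begin{equation}\label{Gam}
\|\Gamma\|\le(Cw^{-1/4})^d\le w^{-d/8}\le e^{-w/16}.
\end{equation}
The last inequality is clear if $w\le d$. If $w>d$, it follows from $2d\log w\ge\ell\ge w$.

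For the last term of \eqref{split}, let $\eta_j=2^{-j}\eta$ and let $G^{(j)}=G_{S}$ with $S=(\max(\tau,\eta_{j+1}),\eta_j]$. Here $j\ge0$ runs over the at most $1+3\log_2w$ indices with $\eta_j>\tau$. Put $g=w/32$ and $\mathbf A_j=e^g\,\E G^{(j)}/\eta_j$. By \eqref{weak} and \eqref{Gam},
$$\tr\mathbf A_j\le e^g2^{(j+1)p},\qquad\|\mathbf A_j\|\le e^{-w/32}/\eta_j .$$
We apply \eqref{lap} to $G^{(j)}/\eta_j$ and use $e^x-1\le xe^x$. This gives
$$\E e^{g\|G^{(j)}\|/\eta_j}\le1+\E\tr\big(e^{gG^{(j)}/\eta_j}-I_D\big)\le1+\tr\big(e^{\mathbf A_j}-I_D\big)\le(1+\tr\mathbf A_j)\,e^{\|\mathbf A_j\|}.$$
By Jensen's inequality and because $g\le p$,
$$\E\|G^{(j)}\|\le\frac{\eta_j}g\Big(C(j+1)p+\|\mathbf A_j\|\Big)\le C(j+1)2^{-j}\eta_*+\frac{32}w\,e^{-w/32}.$$
Summing over $j$ proves \eqref{largew}.

The constants in \eqref{smallw} and \eqref{largew} do not depend on $\eta_*$. Let $\delta=\frac{\kappa-1}{\kappa+1}$. Choose $w_1\ge w_0$ with $Ce^{-w_1/32}\le\delta\varepsilon/2$, and then $\eta_*$ with $Cw_1\sqrt{\eta_*}\le\delta\varepsilon/2$. Using \eqref{smallw} for $w\le w_1$ and \eqref{largew} for $w>w_1$, we get $\E\|G-I_D\|\le\delta\varepsilon$. This proves \eqref{suff}.

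\smallskip\noindent
{\it Step 3: necessity due to a single point.} We may assume that $n\ge(N+1)^d$, since otherwise $G$ is singular. As $\varphi_0=1$, one diagonal entry of $G$ equals $1$. Hence $\lambda_{\min}(G)\le1$ and
\begin{equation}\label{low}
\kappa_2(G)\ge\lambda_{\max}(G)\ge\max_i\xi_i .
\end{equation}
Let $B$ be given by Lemma \ref{L4}(iii) for $A=2\kappa\log(1/\varepsilon)$. Assume that $n\le c_3\nu_d$. Since $M\le(N+1)^C$, we have $1/c_3\le\nu_d\le M^d\le n^C$. So if $c_3=c_3(\alpha,\kappa,\varepsilon)$ is small enough, then $B\le2\kappa n\le\nu_d/B$. It follows that
$$\PP\big(\kappa_2(G)\le\kappa\big)\le\PP\big(\max_i\xi_i<2\kappa\big)\le\exp\Big(-\frac{\Psi_d(2\kappa n)}{2\kappa}\Big)\le\varepsilon .$$

\smallskip\noindent
{\it Step 4: necessity due to a cluster.} It remains to treat the range $c_3\nu_d<n\le c_4\nu_dp/w$, where $c_4<c_3$ will be chosen small. In this range $p/w>c_3/c_4$, so $w=\ell$ and $p$ is large. For small $c_4$, Lemma \ref{L2}(i) shows that $\alpha=-\frac12$ and that $M$ is as large as we wish. With $y=n/M^d$, we have
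\begin{equation}\label{range}
2^{-d}\le y\le c_4\,p/\ell,\qquad\ell\le(c_4/c_3)\,p .
\end{equation}
Put $x_j=\sin^2(\theta_j/2)$, so that the sampling points are uniform on $[0,\pi]^d$, and regard $v$ and $V$ as functions of the angles. For $1\le k\le M$, let $\beta_k=(k-\frac12)/M$ and
$$\mathcal B_k=\Big\{|\theta_1-\beta_k|<\frac1{2M},\quad\theta_j\le\frac1{M\sqrt d}\ \mbox{ for }2\le j\le d\Big\}.$$
These boxes are disjoint, and each has probability $\varpi=(\pi M)^{-d}d^{-(d-1)/2}$.

Let $\mathbf e_k$ be the unit vector in the direction of $V(\beta_k,0,\dots,0)$. Then $\langle\mathbf e_k,V\rangle$ is a product of $d$ univariate factors. The first one is a trigonometric polynomial of degree at most $N$, bounded by $\sqrt M$, and at least $\sqrt M/2$ at $\beta_k$. By Bernstein's inequality for its derivative, it is at least $\sqrt M/4$ on $\mathcal B_k$. On $\mathcal B_k$, the other factors satisfy
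$$\frac1{\sqrt M}\Big(1+2\sum_{l=1}^N\cos l\theta_j\Big)\ge\sqrt M\Big(1-\frac1{8d}\Big).$$
Thus $\langle\mathbf e_k,V\rangle^2\ge\frac3{64}M^d>M^d/22$ on $\mathcal B_k$. By \eqref{low}, we have $\kappa_2(G)>\kappa$ as soon as one box contains at least $m=\lceil22\kappa y\rceil$ sampling points.

We have $m\le n$ once $M\ge22\kappa$. Also $n\varpi\le m$, and $m\le(22\kappa+2^d)y$ by \eqref{range}. So a given box contains at least $m$ points with probability at least
$$\binom nm\varpi^m(1-\varpi)^n\ge\Big(\frac{n\varpi}m\Big)^me^{-2m}\ge e^{-C_\kappa m\ell},$$
where $C_\kappa$ depends only on $\kappa$. By \eqref{range}, $m\ell\le(22\kappa c_4+c_4/c_3)\,p$. Since $p\le C\log M$, this probability is at least $M^{-1/2}$ for small $c_4$. Mallows' inequality gives
$$\PP\big(\kappa_2(G)\le\kappa\big)\le(1-M^{-1/2})^M\le e^{-\sqrt M},$$
which is at most $\varepsilon$ for small $c_4$. This proves \eqref{nec}.
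\end{proof}

The threshold takes the following forms in the different regimes.

\begin{corollary}\label{Cor}
(i) If $\alpha>-\frac12$, then $n_c\asymp\rho^dd^{-1/(2(p-1))}$ with $cM\le\rho\le(1-c)M$. In particular, for fixed $d$ the threshold is of order $N^{(2\alpha+2)d}$, with no logarithm.

(ii) If $\alpha=-\frac12$, then
$$n_c\asymp\begin{cases}(2N+1)^d\,\dfrac{\log(N+1)}{d\log(ed)}&\mbox{if }d\log(ed)\le\log(N+1),\\[8pt] \rho^d\,d^{-1/(2(p-1))}&\mbox{otherwise.}\end{cases}$$
\end{corollary}

\begin{proof}
This follows from Lemma \ref{L2}(i) and (ii), once we check that $\ell\le Cp$ implies $d\log(2p)/p\le C$ and $\log(d)/p\le C$. The second bound is clear. The first is clear if $d\le\sqrt p$, and otherwise it follows from $\log(2p)\le2\log(ed)$.
\end{proof}

\begin{remark}
For $\alpha=-\frac12$ and $d=1$, Theorem \ref{T2} shows that $G$ is badly conditioned with probability at least $\frac12$ when $n$ is a small multiple of $M\log M$. So in this case, a positive power of $N+1$ is needed in the prefactor of \eqref{new}.
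\end{remark}

\begin{remark}
The usual error analysis of \eqref{G} becomes available at the new sample size. Let $f\in L^2(\mu^{\otimes d})$, let $\pi_Nf$ be its orthogonal projection onto the polynomial space, and let $\Omega=\{\lambda_{\min}(G)\ge\frac12\}$. By Theorem \ref{T2} with $\kappa=3$, we have $\PP(\Omega)\ge1-\varepsilon$ for $n\ge C_*n_c$. On $\Omega$, the squared $L^2$ norm of $\widehat f_N-\pi_Nf$ is at most twice its squared empirical norm. This polynomial is the empirical projection of the data $(f-\pi_Nf)(\mathbf X_i)+\zeta_i$, and therefore
$$\E\big[\|f-\widehat f_N\|_{L^2}^2\one_\Omega\big]\le3\|f-\pi_Nf\|_{L^2}^2+2\,\E[\zeta_1^2]\,\frac{(N+1)^d}n .$$
\end{remark}

Our last theorem describes the transition between \eqref{nec} and \eqref{suff} in high dimension.

\begin{theorem}\label{T3}
Let $N=N(d)$ be an arbitrary sequence if $\alpha>-\frac12$, and a bounded sequence if $\alpha=-\frac12$. Then for every $x>0$,
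\begin{equation}\label{frechet}
\lim_{d\to\infty}\ \sup_{n\ge1}\ \left|\PP\big(\kappa_2(G)\le1+x\big)-\exp\Big(-\frac{(\rho^d/n)^{p-1}}{p\,\sigma\sqrt{2\pi d}\;x^p}\Big)\right|=0 .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{L2}, both $p-1$ and $\sigma$ stay in a compact subset of $(0,\infty)$, and $n_c$ is of the order of $\nu_d$. It suffices to treat a sequence $n=n(d)$, along a subsequence on which $p$ converges and $n/\nu_d$ has a limit in $[0,\infty]$. If this limit is $0$, both terms in \eqref{frechet} tend to $0$, by Theorem \ref{T2}. If it is $\infty$, both tend to $1$. So we assume that the limit is finite and positive. Then Lemma \ref{L4}(i) gives \eqref{weak} with a fixed $\eta$.

We first show that $T=\int K^{p-1}vv^Td\mu$ satisfies $\|T\|\le\vartheta\rho^{p-1}$, for some $\vartheta<1$ independent of $d$. Let $\mathbf e$ be a unit vector, and split $h=\langle\mathbf e,v\rangle$ into its even and odd parts $h_e,h_o$ about $\frac12$. The Cauchy--Schwarz inequality gives $h_e^2+h_o^2\le\max(K_e,K_o)$. By symmetry and Lemma \ref{L1}(i),
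$$\rho^{1-p}\,\mathbf e^TT\mathbf e=\E_Q\Big[\frac{h_e^2+h_o^2}K\Big]\le1-c\,Q(J).$$
The claim now follows from Lemma \ref{L2}(iii).

Fix $0<\tau\le1$, and let $\Gamma=\E G_{(\tau,\infty)}$. Since $\one_{\{K_d>n\tau\}}\le(K_d/(n\tau))^{p-1}$, we have $\Gamma\preccurlyeq(n\tau)^{1-p}T^{\otimes d}$. Hence $\|\Gamma\|=O(\sqrt d\,\vartheta^d)\to0$, while $\tr\Gamma$ is bounded by \eqref{trunc}. We write
$$G=I_D+G_{(\tau,\infty)}+\Delta,\qquad\Delta=G_{(0,\tau]}-\E G_{(0,\tau]}-\Gamma .$$
By \eqref{trunc}, $\limsup_d\E\|\Delta\|\le C'\tau^{1/3}$, with $C'$ independent of $\tau$.

The nonzero eigenvalues of $G_{(\tau,\infty)}$ are those of the matrix $[\langle V_i,V_j\rangle/n]$, indexed by the points with $\xi_i>\tau$. The diagonal entries of this matrix are the $\xi_i$. By independence, its off-diagonal part $F$ satisfies
$$\E\|F\|_2^2\le\tr\Gamma^2\le\|\Gamma\|\tr\Gamma\longrightarrow0 .$$
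Weyl's inequality gives
$$\big|\lambda_{\max}(G)-1-\max_i\xi_i\big|\le\|\Delta\|+\|F\|+\tau,\qquad1-\|\Delta\|\le\lambda_{\min}(G)\le1 .$$
By \eqref{weak}, $\max_i\xi_i$ is bounded in probability. Letting first $d\to\infty$ and then $\tau\to0$, we conclude that
$$\kappa_2(G)-1-\max_i\xi_i\longrightarrow0\quad\mbox{in probability.}$$
Finally, $n\to\infty$, and Lemma \ref{L4}(ii) gives, for each $x>0$,
$$\PP\big(\max_i\xi_i<x\big)=\Big(1-\frac{\Psi_d(nx)}{nx}\Big)^n=\exp\Big(-\frac{(\rho^d/n)^{p-1}}{p\,\sigma\sqrt{2\pi d}\;x^p}\Big)+o(1).$$
Along our subsequence, the right hand side converges to a continuous distribution function. This proves \eqref{frechet}.
\end{proof}

\begin{remark}
Under the hypotheses of Theorem \ref{T3}, the probability that $\kappa_2(G)\le\kappa$ tends to $1-\varepsilon\in(0,1)$ if and only if
$$n=(1+o(1))\,\rho^d\Big(p\,\sigma\sqrt{2\pi d}\,(\kappa-1)^p\log\frac1{1-\varepsilon}\Big)^{-1/(p-1)}.$$
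\end{remark}

\section{Computational analysis}

The parameters $\rho,p,\sigma$ are given by univariate integrals. Each exponent $q>1$ in \eqref{rho} gives an upper bound for $\rho$, and for integer $q$ the integral can be computed exactly. We illustrate this for $N=1$, where $D=2^d$.

\medskip\noindent
{\bf Example 1:} For uniform sampling, $\alpha=0$, we have $K(x)=1+3(2x-1)^2$ and $M=4$. Since
$$\int K^6d\mu=\sum_{k=0}^6\binom6k\frac{3^k}{2k+1}=434.76\ldots,$$
we get $\rho<3.371$. So $O(3.371^d)$ sampling points suffice, whereas \eqref{oldn} asks for a multiple of $d\,4^d$.

\medskip\noindent
{\bf Example 2:} For Chebyshev sampling, $\alpha=-\frac12$, we have $K=2+\cos2\theta$ and $M=3$. Since
$$\int K^{11}d\mu=\sum_{k=0}^5\binom{11}{2k}\binom{2k}k2^{11-4k}=36954.35\ldots,$$
we get $\rho<2.863$. So $O(2.863^d)$ sampling points suffice, whereas \eqref{oldn} asks for a multiple of $d\,3^d$.

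\section{Concluding remarks}

We have found the order of the sample size at which the Gram matrix of tensor product Jacobi least squares becomes well conditioned, for every $\alpha\ge-\frac12$ and uniformly in the degree and the dimension. It is governed by an $L^p$ norm of the univariate kernel $K$, and it is exponentially smaller in $d$ than the size given by the maximum of $K$. The logarithm in the usual condition is needed only for Chebyshev sampling, and there it is divided by $d\log(ed)$.

We have not tried to optimize the constants in Theorems \ref{T1} and \ref{T2}, and for small $N$ and $d$ the bound \eqref{old} remains numerically preferable. Also, our lower bounds concern $\kappa_2(G)$ and are caused by the largest eigenvalue. They do not exclude that $\lambda_{\min}(G)$ alone stays away from zero with fewer sampling points.

\end{document}
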